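# A short proof of the sample size bounds for sample average approximation with a sparsity-inducing penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wang, Yao, Li and Ye proved that a sample average approximation with the minimax concave penalty solves an approximately sparse stochastic program from a number of samples poly-logarithmic in the dimension. The hardest step of their proof bounds the number of nonzeros of a stationary point. We show that this step can be omitted. One weighted union bound makes the sampling error at most an affine function of the number of nonzeros, and a small multiple of the penalty cancels that number. Their four theorems and two propositions follow, with one misprinted exponent corrected. The only probabilistic estimate used is Chernoff's bound.

**Keywords** Stochastic programming · Sample average approximation · Minimax concave penalty · Complexity regularization

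**Mathematics Subject Classification** 90C15 · 90C26 · 62J07

## 1 Introduction

Consider the stochastic program (SP)

$$\min_{x\in\mathcal X}\ \{F(x):=\mathbb E[f(x,W)]\},\tag{1}$$

where $W$ is a random vector, $\mathcal X\subseteq\mathbb R^p_+$ is a box, and each $f(x,W)$ is integrable. Let $x^{\min}$ solve (1), and write $G(x):=F(x)-F(x^{\min})$ for the suboptimality gap. Approximate sparsity means that a fixed $y\in\mathcal X$, whose support $\mathcal S$ has small size $s\ge1$, satisfies

$$G(y)\le\hat\varepsilon.\tag{2}$$

Given independent copies $W^1,\dots,W^n$ of $W$, the sample average approximation (SAA) minimizes $F_n(x):=\frac1n\sum_jf(x,W^j)$. Its classical analysis asks for about $p\epsilon^{-2}\ln(1/\epsilon)$ samples to reach a gap of $\epsilon$ [11]. The regularized SAA (RSAA) of Liu, Wang, Yao, Li and Ye [7] is

$$\min_{x\in\mathcal X}\Big\{F_{n,\lambda}(x):=F_n(x)+\sum_{i=1}^pP_\lambda(x_i)\Big\},\qquad P_\lambda(\tau):=\int_0^\tau\frac{(a\lambda-t)_+}{a}\,dt,\tag{3}$$

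where $P_\lambda$ is Zhang's minimax concave penalty [12]. The main result of [7] is that global solutions of (3), and suitable stationary points, need only the sample sizes in Table 1.

**Table 1** Leading terms in [7, Theorems 1–4] when $\hat\varepsilon=0$

| Solution of (3) | Additional structure | Sample size |
|---|---|---|
| global | none | $s\,\epsilon^{-3}\ln^{3/2}(p/\epsilon)$ |
| stationary, no worse than $0$ | $f(\cdot,W)$ convex | $s^{5/2}\epsilon^{-4}\ln^{2}(p/\epsilon)$ |
| the same | also $F$ strongly convex | $s^{3/2}\epsilon^{-3}\ln^{3/2}(p/\epsilon)$ |
| the same | also $\min_{i\in\mathcal S}y_i$ large | $s\,\epsilon^{-2}\ln(p/\epsilon)$ |

The proof in [7] has three probabilistic stages. It establishes uniform convergence at a fixed sparsity level (Lemma 3). It then shows that the solution is sparse, by excluding each large support size in turn (Lemma 4). Finally it applies uniform convergence again and combines the failure probabilities (Sect. 4.2.3).

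We replace these stages by one union bound and one substitution. With high probability, the sampling error at every $x$ is bounded by an affine function of $\|x\|_0$, the number of nonzeros. At the stationary points considered, the penalty is a multiple of $\|x\|_0$. Eliminating $\|x\|_0$ between these two relations transfers any nonnegative bound on $F_n(x)-F_n(y)$ to $F(x)-F(y)$, at a cost of $\epsilon$.

Most of the ingredients are known. Weighting a union bound so that a penalty pays for the sampling error is Barron's complexity regularization [1]; see also [2]. The discretization is standard [11]. The absence of small nonzero coordinates comes from [7,8], and a related property of global minimizers is in [4]. The use of the first-order condition under convexity and the comparison with the zero vector follow [7]. All of these are proved below.

Our addition is the elimination step. Complexity regularization in its usual form leaves the whole optimization error in the final bound. For the stationary points in Table 1, the available bound on that error is of order $\sqrt s$. We use only a small fraction of the inequality for the penalized objective, and stationarity supplies the rest.

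Among later works, [9] weakens the tail and smoothness assumptions and improves the rate through a Lasso initialization. The low-rank extension [5] is again organized around first bounding the rank of the solution, by a peeling argument. The results of [3,10] on sparse solutions use restricted curvature conditions, and those of [6] concern convex SAA without a sparsity penalty. We know of no earlier proof of the bounds in Table 1 that avoids the sparsity estimate.

Section 2 fixes the setting, Sect. 3 states the results, Sect. 4 proves them, and Sect. 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $u\vee v:=\max\{u,v\}$ and $u_+:=u\vee0$.

## 2 Settings and necessary conditions

### 2.1 Assumptions

The hypotheses are those of [7]. Call a random variable $Z$ *$v$-subgaussian* if $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{v^2t^2/2}$ for all real $t$.

**Assumption A**

- **A.1** For some $\sigma>0$ and every $x\in\mathcal X$, $f(x,W)$ is $\sigma$-subgaussian.
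- **A.2** Almost surely, $f(\cdot,W)$ is $L(W)$-Lipschitz on $\mathcal X$. Here $L(W)$ is $\sigma_L$-subgaussian, with $\sigma_L>0$, and has mean $L_\mu\ge1$.
- **A.3** Almost surely, $f(\cdot,W)$ is twice differentiable and $\partial^2f/\partial x_i^2\le L_{\mathcal H}$ on $\mathcal X$ for all $i$, where $L_{\mathcal H}>0$.
- **A.4** $\mathcal X=\prod_{i=1}^p[0,R_i]$ with $1\le R_i\le R$.
- **A.5** Almost surely, $f(\cdot,W)$ is convex.

**Condition B** $0<a\le1$, $a<1/L_{\mathcal H}$ and $\lambda>0$.

Assumptions A.1–A.4 and Condition B are in force throughout. (Assumption A.4 defines $R$ and is used in all the results of [7], including those that do not list it.) We discard the null set on which some $W^j$ violates an assumed almost sure property.

Let $L_{\mu,s}$ be a Lipschitz constant of $F$ on the face $\{x\in\mathcal X:x_i=0\text{ for }i\notin\mathcal S\}$. The constant of that name in [7, (12)] qualifies, being the mean of a Lipschitz modulus of $f(\cdot,W)$ on this face.

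The *convex case* means that A.5 holds. The *strongly convex case* means that, in addition, $F$ is differentiable and strongly convex with modulus $U>0$. Optimality of $x^{\min}$ then gives

$$G(x)\ge\tfrac U2\|x-x^{\min}\|^2\qquad(x\in\mathcal X).\tag{4}$$

### 2.2 Necessary conditions for local minimality

Following [7,8], a point $x\in\mathcal X$ satisfies the *significant subspace second-order necessary condition* (S³ONC) if

$$\langle\nabla F_n(x),z-x\rangle+\sum_iP_\lambda'(x_i)(z_i-x_i)\ge0\qquad\text{for all }z\in\mathcal X,\tag{5}$$

and $\partial^2F_{n,\lambda}(x)/\partial x_i^2\ge0$ whenever $0<x_i<\min\{1,a\lambda\}$. Such a coordinate is interior to $[0,R_i]$, so every local or global minimizer of (3) is an S³ONC solution.

## 3 Major results

Proposition 1 treats a general $\lambda$. Proposition 2 and Theorem 1 are the results of [7], which follow by inserting the values of $\lambda$ used there. Fix $\epsilon,\alpha\in(0,1]$ and put

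$$\ell:=\ln\frac{24RL_\mu p}{\epsilon},\qquad N_0:=\frac{256\sigma^2}{\epsilon^2}\Big(s\ell+\ln\frac6\alpha\Big)+2\sigma_L^2\ln\frac2\alpha.$$

### 3.1 Sample sizes for all S³ONC solutions

For a constant $\Gamma\ge0$, consider the sublevel condition

$$F_{n,\lambda}(x)\le F_{n,\lambda}(y)+\Gamma.\tag{6}$$

**Proposition 1** *Suppose that $a\lambda\le1$, $n\ge N_0$ and*

$$\frac{n\lambda^2}{\sigma^2}\ge\frac{512(\Gamma+\epsilon)\ell}{a\epsilon^2}.\tag{7}$$

*On an event of probability at least $1-\alpha$, every S³ONC solution $x$ satisfying (6) obeys the following bounds.*

1. *$G(x)\le\hat\varepsilon+\epsilon+\Gamma+sa\lambda^2/2$.*
2. *In the convex case, $G(x)\le\hat\varepsilon+\epsilon+\lambda sR$.*
3. *In the strongly convex case, $G(x)\le3\hat\varepsilon+2\epsilon+4s\lambda^2/U$.*
4. *In the strongly convex case, if $\hat\varepsilon=0$ and $\min_{i\in\mathcal S}y_i>(\lambda+\sqrt{\lambda^2+2U\epsilon})/U$, then $G(x)\le\epsilon$.*

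*If $\Gamma\ge L_{\mu,s}R\sqrt s+\epsilon$, then on the same event $F_{n,\lambda}(x)\le F_{n,\lambda}(0)$ implies (6).*

The proof is in Sect. 4.2.1.

All the universal constants of [7] can be taken equal to $c:=2^{20}$. For exponents $\delta$ and $\rho$, set

$$\lambda=\frac{\sigma^{2\delta}}{n^\delta s^\rho},\qquad \ell_\delta:=\ln\frac{cRL_\mu p}{\min\{\epsilon,\sigma^{2\delta}\}},\tag{8}$$

and let

$$N^*:=\frac{\sigma^2}{\epsilon^2}\ln\frac c\alpha+\frac{\sigma^2s}{\epsilon^2}\ln\frac{cRL_\mu p}{\epsilon}+\sigma_L^2\ln\frac{cp}\alpha.$$

**Proposition 2** ([7, Propositions 1 and 2]) *Choose $\lambda$ by (8) with $0<\delta<1/2$ and $0\le\rho\le1/2$, and let*

$$n\ge cN^*\ \vee\ \sigma^2\Big(\frac{c\,s^{2\rho}(1+\Gamma+\hat\varepsilon)\ell_\delta}{a^2\epsilon^2}\Big)^{1/(1-2\delta)}.\tag{9}$$

*With probability at least $1-\alpha$, every S³ONC solution $x$ satisfying (6) has*

1. *$G(x)\le2\epsilon+\hat\varepsilon+\Gamma$, if $n\ge\sigma^2(s^{1-2\rho}/\epsilon)^{1/(2\delta)}$;*
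2. *$G(x)\le2\epsilon+\hat\varepsilon$ in the convex case, if $n\ge\sigma^2(s^{1-\rho}R/\epsilon)^{1/\delta}$;*
3. *$G(x)\le3(\epsilon+\hat\varepsilon)$ in the strongly convex case, if $n\ge\sigma^2\big(cs^{1-2\rho}/(U\epsilon)\big)^{1/(2\delta)}$.*

The proof is in Sect. 4.2.2.

### 3.2 Sample sizes for special S³ONC solutions

Let $M:=1+L_{\mu,s}R+\hat\varepsilon$. Let $\mathcal Z$ be the set of S³ONC solutions with $F_{n,\lambda}(x)\le F_{n,\lambda}(0)$. It contains every S³ONC solution reached by descent from the zero vector.

**Theorem 1** ([7, Theorems 1–4]) *Choose $\lambda$ by (8) and let $n\ge cN^*$. Each conclusion below holds with probability at least $1-\alpha$.*

1. *If $(\delta,\rho)=(\frac16,\frac13)$ and*
$$n\ge\frac{c\sigma^2s}{\epsilon^3}\Big[1+\frac{(1+\hat\varepsilon)^{3/2}\ell_\delta^{3/2}}{a^3}\Big],$$
*then $G(x)\le2\epsilon+\hat\varepsilon$ for every global solution $x$ of (3).*

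2. *In the convex case, if $(\delta,\rho)=(\frac14,\frac38)$ and*
$$n\ge\frac{c\sigma^2s^{5/2}}{\epsilon^4}\Big[R^4+\frac{M^2\ell_\delta^2}{a^4}\Big],$$
*then $G(x)\le2\epsilon+\hat\varepsilon$ for every $x\in\mathcal Z$.*

3. *In the strongly convex case, if $(\delta,\rho)=(\frac16,\frac14)$ and*
$$n\ge\frac{c\sigma^2s^{3/2}}{\epsilon^3}\Big[\frac1{U^3}+\frac{M^{3/2}\ell_\delta^{3/2}}{a^3}\Big],$$
*then $G(x)\le3(\epsilon+\hat\varepsilon)$ for every $x\in\mathcal Z$.*

4. *In the strongly convex case, if $(\delta,\rho)=(0,\frac14)$, $\hat\varepsilon=0$,*
$$\min_{i\in\mathcal S}y_i>\frac{s^{1/4}+\sqrt{s^{1/2}+2U}}{U}\qquad\text{and}\qquad n\ge\frac{c\sigma^2sM\ell_\delta}{a^2\epsilon^2},$$
*then $G(x)\le\epsilon$ for every $x\in\mathcal Z$.*

The proof is in Sect. 4.2.3.

*Remark 1* These statements are slightly stronger than the originals. The restriction $n\le4p^2$ is gone, as is the sample size term involving $\hat\varepsilon/(U\epsilon^2)$ in the strongly convex case. Parts 2–4 of Theorem 1 have confidence $1-\alpha$ in place of $1-2\alpha$.

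*Remark 2* Theorem 1 of [7] is printed with $\rho=1/4$, but its proof takes $\rho=1/3$, as we do. With the printed value the statement is false.

To see this, take $a=\sigma=\sigma_L=L_\mu=R=1$ and $L_{\mathcal H}=\epsilon=\alpha=\frac12$. Let $p=s^2$ and $n=\lceil Cs\ln^{3/2}s\rceil$, which meets the stated sample requirement for a large constant $C$. Put $\lambda=n^{-1/6}s^{-1/4}$ and $f(x,W)=-\frac{\lambda^2}4\sum_{i\le s}x_i$. This function is 1-Lipschitz and has an $s$-sparse minimizer. Concavity gives $P_\lambda(t)\ge\lambda^2t/2$ on $[0,1]$, so $0$ is the unique global solution of (3). Yet $G(0)=s^{1/2}n^{-1/3}/4\to\infty$ as $s\to\infty$.

*Remark 3* For global solutions, take $\Gamma=0$ and $\lambda=\sqrt{\epsilon/(as)}$ in Proposition 1. Then $n\ge2N_0$ gives $G(x)\le\hat\varepsilon+3\epsilon/2$ with probability at least $1-\alpha$. With this tuning the first row of Table 1 improves to $s\epsilon^{-2}\ln(p/\epsilon)$, the usual rate of complexity regularization.

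## 4 Technical proofs

### 4.1 Two preliminary results

We use Chernoff's bound in the following form. The average of $n$ independent copies of a $v$-subgaussian variable exceeds its mean by more than $t>0$ with probability at most $e^{-nt^2/(2v^2)}$. The same holds for the lower tail.

**Lemma 1** *Let $K>0$. Suppose that $u:=n\epsilon^2/(128\sigma^2)\ge K\ell\vee\ln(6/\alpha)$ and $n\ge2\sigma_L^2\ln(2/\alpha)$. With probability at least $1-\alpha$,*

$$|F_n(x)-F(x)|\le\frac\epsilon4\Big(1+\frac{\|x\|_0}K\Big)\qquad\text{for all }x\in\mathcal X.\tag{10}$$

*Proof* Let $m:=e^\ell=24RL_\mu p/\epsilon$. Let $V$ consist of the points of $\mathcal X$ whose coordinates are integer multiples of $R/m$. For $z\in V$ with $\|z\|_0=k$, the inequality

$$|F_n(z)-F(z)|\le\frac\epsilon8\Big(1+\frac{2k}K\Big)\tag{11}$$

fails with probability at most $2e^{-u(1+2k/K)^2}\le2e^{-u-2uk/K}\le\frac\alpha3m^{-2k}$. Each coordinate has at most $m$ nonzero values, so summing coordinate by coordinate gives

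$$\sum_{z\in V}m^{-2\|z\|_0}\le(1+m\cdot m^{-2})^p\le e^{p/m}\le\tfrac32.$$

Hence (11) holds on all of $V$, except with probability $\alpha/2$. Also $\frac1n\sum_jL(W^j)\le2L_\mu$, except with probability $e^{-nL_\mu^2/(2\sigma_L^2)}\le\alpha/2$.

Outside these two exceptions, $F_n-F$ is $3L_\mu$-Lipschitz, because $F$ is $L_\mu$-Lipschitz by A.2. Round any $x\in\mathcal X$ down, coordinatewise, to $z\in V$. Then $\|z\|_0\le\|x\|_0$, and $F_n-F$ changes by at most $3L_\mu\sqrt p\,R/m\le\epsilon/8$. Thus (11) implies (10). ∎

Write $q:=a\lambda^2/2$ for the maximum value of $P_\lambda$.

**Lemma 2** ([7,8]) *Let $a\lambda\le1$ and let $x$ be an S³ONC solution. If $x_i\neq0$, then $P_\lambda(x_i)=q$ and $P'_\lambda(x_i)=0$.*

*Proof* If $0<x_i<a\lambda$, then $\partial^2F_{n,\lambda}(x)/\partial x_i^2\le L_{\mathcal H}-1/a<0$, contrary to the S³ONC. On $[a\lambda,\infty)$ we have $P_\lambda=q$ and $P_\lambda'=0$. ∎

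### 4.2 Proofs of the major results

The rest of the argument is deterministic.

#### 4.2.1 Proof of Proposition 1

Put $K:=s+(\Gamma+\epsilon)/q$. In the notation of Lemma 1, $n\ge N_0$ gives $s\ell\le u/2$, and (7) gives $(\Gamma+\epsilon)\ell/q\le u/2$. So $K\ell\le u$, and the other hypotheses of that lemma follow from $n\ge N_0$. We work on the event (10).

Let $x$ be an S³ONC solution satisfying (6), and put $D:=F_n(x)-F_n(y)$. By Lemma 2 and (6),

$$D+q\|x\|_0\le qs+\Gamma\le qK.\tag{12}$$

By (10) at $x$ and at $y$, with $s\le K$,

$$F(x)-F(y)\le D+\frac{3\epsilon}4+\frac{\epsilon\|x\|_0}{4K}.$$

Substituting $\|x\|_0\le K-D/q$ from (12) yields

$$F(x)-F(y)\le\epsilon+\Big(1-\frac\epsilon{4qK}\Big)D.$$

The coefficient of $D$ lies in $[0,1]$, since $qK\ge\epsilon$. With (2), we conclude that

$$G(x)\le\hat\varepsilon+\epsilon+D_+.\tag{13}$$

*Part 1.* By (12), $D\le qs+\Gamma$. Insert this in (13).

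*Part 2.* Let $T:=\{i\in\mathcal S:x_i=0\}$. Convexity, (5) with $z=y$, Lemma 2 and $P'_\lambda(0)=\lambda$ give

$$D\le\langle\nabla F_n(x),x-y\rangle\le\sum_iP'_\lambda(x_i)(y_i-x_i)=\lambda\sum_{i\in T}y_i.$$

Therefore

$$G(x)\le\hat\varepsilon+\epsilon+\lambda\sum_{i\in T}y_i,\tag{14}$$

and the last sum is at most $sR$.

*Part 3.* By (4) and (2),

$$\sum_{i\in T}y_i^2\le\|x-y\|^2\le2\|x-x^{\min}\|^2+2\|y-x^{\min}\|^2\le\frac4U\big(G(x)+\hat\varepsilon\big).$$

Since $\lambda y_i\le Uy_i^2/8+2\lambda^2/U$, inequality (14) gives

$$G(x)\le\hat\varepsilon+\epsilon+\tfrac12\big(G(x)+\hat\varepsilon\big)+2s\lambda^2/U,$$

which rearranges to the claim.

*Part 4.* Here $y=x^{\min}$ by (4), so $\frac U2\sum_{i\in T}y_i^2\le G(x)$. Then (14) gives

$$\sum_{i\in T}\Big(\frac U2y_i^2-\lambda y_i\Big)\le\epsilon.$$

The assumed lower bound on $y_i$ makes every summand larger than $\epsilon$. So $T$ is empty, and (14) reads $G(x)\le\epsilon$.

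*The last assertion.* Apply (10) at $0$ and at $y$, and use $\|y\|\le R\sqrt s$:

$$F_{n,\lambda}(0)-F_{n,\lambda}(y)\le F_n(0)-F_n(y)\le F(0)-F(y)+\tfrac{3\epsilon}4\le L_{\mu,s}R\sqrt s+\epsilon.\qquad∎$$

#### 4.2.2 Proof of Proposition 2

Write $\nu:=n/\sigma^2$, so that $\lambda=\nu^{-\delta}s^{-\rho}$. The hypothesis $n\ge cN^*$ gives $n\ge N_0$ and $\nu\ge1$, hence $a\lambda\le1$. The second bound in (9) says that

$$\nu\lambda^2\ge\frac{c(1+\Gamma+\hat\varepsilon)\ell_\delta}{a^2\epsilon^2}.$$

This implies (7), because $a,\epsilon\le1$ and $\ell_\delta\ge\ell$. The three further conditions on $n$ say, respectively, that $s\lambda^2\le\epsilon$, $\lambda sR\le\epsilon$ and $cs\lambda^2/U\le\epsilon$. Apply Parts 1–3 of Proposition 1. ∎

#### 4.2.3 Proof of Theorem 1

As above, $n\ge N_0$ and $a\lambda\le1$. In Part 1 take $\Gamma=0$; a global solution satisfies the S³ONC and (6). In Parts 2–4 take $\Gamma=L_{\mu,s}R\sqrt s+\epsilon$, so that the last assertion of Proposition 1 covers every $x\in\mathcal Z$.

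Thus $\Gamma+\epsilon\le1$ in Part 1, and $\Gamma+\epsilon\le2M\sqrt s$ in the other parts. With $B:=\ell/(a\epsilon^2)$, the assumed bounds on $n$ give the following.

| Part | Left side of (7) | Remaining term or condition in Proposition 1 |
|---|---|---|
| 1 | $\nu^{2/3}s^{-2/3}\ge c^{2/3}B$ | $s\lambda^2=(s/\nu)^{1/3}\le\epsilon$ |
| 2 | $\nu^{1/2}s^{-3/4}\ge c^{1/2}M\sqrt s\,B$ | $\lambda sR=Rs^{5/8}\nu^{-1/4}\le\epsilon$ |
| 3 | $\nu^{2/3}s^{-1/2}\ge c^{2/3}M\sqrt s\,B$ | $4s\lambda^2/U=4s^{1/2}\nu^{-1/3}/U\le\epsilon$ |
| 4 | $\nu s^{-1/2}\ge cM\sqrt s\,B$ | $\lambda+\sqrt{\lambda^2+2U\epsilon}\le s^{1/4}+\sqrt{s^{1/2}+2U}$ |

Since $c^{1/2}=1024$, the middle column verifies (7) in every row. By the last column, each part of the theorem follows from the same part of Proposition 1. ∎

## 5 Conclusion

The sample size bounds of [7] need no preliminary estimate of how sparse the computed solution is. They all follow from (13), which combines one deviation bound with the sublevel condition. Convexity and strong convexity enter only afterwards, to bound the empirical gap in terms of the coordinates of $\mathcal S$ that the solution misses.
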